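# Budgeted Rejection Sampling Removes Spurious Valleys: A Sharp Threshold for Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a generator jointly with a budgeted rejection step has been observed to flatten the loss landscape. We prove this effect for the class of all $L$-Lipschitz generators with a Gaussian latent variable, and we find the exact budget that it requires. Fix data points $x_1,\dots,x_N$ and a latent dimension of at least $2N-2$. All sublevel sets of the post-rejection loss are connected, for every target on these points and every $f$-divergence, if and only if the budget is at least
$$K_0=\Big(\int\min_i\varphi(y-x_i/L)\,dy\Big)^{-1},$$
where $\varphi$ is the Gaussian density. Without rejection, collapse onto any data point is a strict local minimum of the GAN loss. The proof rests on a local-to-global theorem for separated sets in Gauss space. For arbitrary compactly supported targets, we bound the height of the barriers by a Gaussian tail in the logarithm of the budget.

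## 1 INTRODUCTION

A generator can be improved by discarding some of its samples (Grover et al., 2018; Azadi et al., 2019). Verine et al. (2024) found the best way to do so with $K$ draws per output on average, and called it Optimal Budgeted Rejection Sampling (OBRS). They also proposed to train the generator against the divergence that remains after rejection. In their experiments, this loss has fewer local minima as $K$ grows. They suggested that the cause is the dilation of the model class by rejection, and left the analysis open.

Dilation lowers the loss everywhere, but a lower loss can keep all of its basins. A generator with a badly organized latent space may already spend the whole budget, however large, and then has no slack with which to reorganize. This leads to two questions.

**Question 1.** *Does rejection remove the bad basins of the training loss, or does it only make them shallower?*

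**Question 2.** *What budget does this take?*

We answer both for generators that are constrained only by their Lipschitz constant. Our contributions are the following:

- Theorem 1 gives, for any finite data set, the exact budget $K_0$ from which all sublevel sets are connected for every target and every $f$-divergence.
- Theorem 2 shows that the generators from which a given distribution on the data can be obtained, within a given budget, always form a connected set. This is the main mathematical step.
- Theorem 3 bounds the barriers for targets that are not finitely supported.

**Notation:** We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density in any dimension, and $\Phi$ for the univariate distribution function. Inequalities between vectors hold coordinatewise. The data set $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ has $N\ge2$ distinct points and diameter $D$.

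## 2 BACKGROUND

### 2.1 Training with a rejection budget

A generator $G:\mathbb R^m\to\mathbb R^d$ induces the distribution $\widehat P_G=G_\#\gamma$. Rejection with acceptance rate at least $1/K$ produces exactly the distributions $\widetilde P\le K\widehat P_G$. For a target $P$, a budget $K\ge1$ and an $f$-divergence $\mathcal D_f$, training with OBRS therefore minimizes
$$\mathcal L_K(G)=\min_{\widetilde P\le K\widehat P_G}\mathcal D_f(P\Vert\widetilde P).$$
Ordinary training is the case $K=1$. Until Section 4, the target is $P=\sum_ip_i\delta_{x_i}$, for instance an empirical distribution.

### 2.2 Lipschitz generators and their valleys

Let $\mathcal G$ be the set of $L$-Lipschitz maps from $\mathbb R^m$ to the convex hull of $X$. The restriction on the range costs nothing, since projecting on the hull cannot increase the loss. The $L^2(\gamma)$ distance induces locally uniform convergence on $\mathcal G$ and makes it compact. The loss depends on $G$ only through the masses
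$$v_i(G)=\gamma\{G=x_i\},$$
which are upper semicontinuous in $G$.

A *valley* is a connected component of a sublevel set $\{G\in\mathcal G:\mathcal L_K(G)\le t\}$. It is *spurious* if it contains no global minimizer. Without rejection, mode collapse creates spurious valleys, however expressive the generator is.

**Proposition 1.** *Let $K=1$ and let $\mathcal D_f$ be the Jensen–Shannon divergence. If $0<p_i<1$, the constant generator $G\equiv x_i$ is a strict local minimum for every $L$. It is not a global minimum when $L$ is large.*

**Related landscape results:** Connected sublevel sets are a standard way to express the absence of bad basins in supervised learning (Freeman and Bruna, 2017; Venturi et al., 2019). Nguyen (2019) obtains them when the width is proportional to the sample size, which parallels our condition on $m$. Sun et al. (2020) show that the GAN loss has bad basins as a function of finitely many generated points, and remove them by changing the loss. These works involve neither rejection nor a Lipschitz constraint. We know of no earlier theorem on the landscape of $\mathcal L_K$.

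**Related geometric results:** Tanielian et al. (2020) bound the precision of Lipschitz generators by Gaussian isoperimetry. Issenhuth et al. (2023) construct nearly optimal generators for large $L$ from the Gaussian multi-bubble theorem of Milman and Neeman (2022). That theorem identifies the partitions of least perimeter, and its proof shows that stable regular clusters are flat when the dimension is large enough. See also Heilman (2019) on stable clusters, and Qin (2026) for three cells with unequal weights. Our problem involves walls of positive and unequal widths. It also requires ruling out every basin, for which flatness is not enough.

## 3 THE BUDGET THAT REMOVES SPURIOUS VALLEYS

### 3.1 The critical budget

For $c\in(0,\infty)^N$, define
$$Z(c)=\int_{\mathbb R^d}\min_i\,c_i\,\varphi(y-x_i/L)\,dy,\qquad K_0=\frac1{Z(1,\dots,1)}.$$

**Theorem 1 (Critical Budget).** *Let $m\ge2N-2$.*

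1. *If $K\ge K_0$, then for every $P$ supported in $X$ and every $f$-divergence, $\min\mathcal L_K=0$ and every sublevel set of $\mathcal L_K$ is connected.*
2. *If $1\le K<K_0$, there is a $P$ supported in $X$ for which, under the total variation distance, the set of minimizers of $\mathcal L_K$ is disconnected.*

Three remarks help to read the statement.

- For $K\ge K_0$ there is no spurious valley and no suboptimal strict local minimum. From any initial generator, a finite chain of arbitrarily small steps reaches zero loss without ever exceeding the initial loss.
- No assumption is made on the positions of the data or on $L$.
- The theorem does not exclude plateaus, and it gives no convergence rate for gradient methods.

The size of $K_0$ is governed by the Gaussian width $w(X)=\int\max_i\langle x_i,y\rangle\,d\gamma(y)$.

**Proposition 2.** *We have*
$$\max\Big\{\frac{w(X)}{3L},\frac{D^2}{8L^2}\Big\}\le\log K_0\le\frac{w(X)}L+\frac{D^2}{4L^2}.$$

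Since $w(X)\le D\sqrt{\log N}$, the budget $K=2$ removes every spurious valley once $L\ge2D\sqrt{\log N}$. By Proposition 1, increasing $L$ alone does not achieve this.

### 3.2 Generators that yield a given distribution

For $u\in[0,1]^N$, let $\mathcal G(u)=\{G\in\mathcal G:v(G)\ge u\}$. Thus $\mathcal G(p/K)$ is the set of generators from which $P$ can be sampled exactly with budget $K$.

**Theorem 2 (Connectedness).** *Let $m\ge2N-2$. For every $u$, the set $\mathcal G(u)$ is connected or empty. For $u>0$, it is nonempty if and only if $\langle c,u\rangle\le Z(c)$ for some $c>0$.*

The "only if" part is used solely for the sharpness of $K_0$.

The proof, in Appendix B, studies the sets $A_i=\{G=x_i\}$, which lie at mutual distances at least $|x_i-x_j|/L$. Suppose that $\mathcal G(u)$ splits into two parts, and take the best family of sets in each part.

1. We move the walls between the sets by correlated Gaussian amounts. The separation constraint forces the angles at the corners to have the sign needed in the comparison of Slepian (1962).
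2. Comparing these motions with translations shows that the best family is a Laguerre diagram whose cells have been pulled apart. Its sites need not be congruent to the data, because only neighboring sites are known to be at the correct distance.
3. We bend the sites toward the data through unused latent directions. This increases all masses, although possibly by an exponentially small amount.

Both parts then contain Laguerre diagrams with the correct sites. These diagrams form a connected set, which is a contradiction.

The use of translations and unused coordinates as test variations comes from McGonagle and Ross (2015), Heilman (2019) and Milman and Neeman (2022). The bending motion is the classical one used by Bezdek and Connelly (2002).

## 4 BEYOND FINITE DATA

For a general target, an elementary construction gives a quantitative statement. Let $T\subset\mathbb R^d$ be compact with diameter $D>0$. Consider $L$-Lipschitz generators with values in its convex hull, and put
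$$K_0(T)=\Big(\int\inf_{x\in T}\varphi(y-x/L)\,dy\Big)^{-1}.$$

**Theorem 3 (Barrier Height).** *Let $P$ be any distribution on $T$, and let $\mathcal D_f$ be bounded by $M_f$. Suppose that $m\ge d+1$, that $K\ge K_0(T)$, and that $G$ ignores one latent coordinate. Then a continuous path joins $G$ to a generator of zero loss, and along it*
$$\mathcal L_K\le\mathcal L_K(G)+M_f\,\Phi\Big(\frac D{2L}-\frac LD\log\frac K{K_0(T)}\Big).$$

The barrier thus decays faster than any power of $K$. This applies to the Jensen–Shannon, Hellinger and total variation losses.

## 5 CONCLUSION AND FUTURE WORKS

For Lipschitz generators trained on finite data, the flattening observed by Verine et al. (2024) is a change in the topology of the loss, and it is complete at an explicit budget. Three problems remain open. We do not know whether the barrier of Theorem 3 can be reduced to zero for continuous targets. The condition $m\ge2N-2$ may be far from necessary. Finally, our results concern the space of generators, and a given architecture may add obstructions of its own.

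## References

- Azadi, S., Olsson, C., Darrell, T., Goodfellow, I., and Odena, A. (2019). Discriminator rejection sampling. *ICLR*.
- Bezdek, K. and Connelly, R. (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*
- Caffarelli, L., Feldman, M., and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.*
- Freeman, C. D. and Bruna, J. (2017). Topology and geometry of half-rectified network optimization. *ICLR*.
- Grover, A., Gummadi, R., Lázaro-Gredilla, M., Schuurmans, D., and Ermon, S. (2018). Variational rejection sampling. *AISTATS*.
- Heilman, S. (2019). Stable Gaussian minimal bubbles. arXiv:1901.03934.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Issenhuth, T., Tanielian, U., Mary, J., and Picard, D. (2023). Unveiling the latent space geometry of push-forward generative models. *ICML*.
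- Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* Numbering as in arXiv:1408.6322.
- McGonagle, M. and Ross, J. (2015). The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space. *Geom. Dedicata*.
- Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*
- Nguyen, Q. (2019). On connected sublevel sets in deep learning. *ICML*.
- Qin, Z. (2026). Sectional curvature and the rigidity of Perelman's width. arXiv:2611.36711.
- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*
- Sun, R., Fang, T., and Schwing, A. (2020). Towards a better global loss landscape of GANs. *NeurIPS*.
- Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. (2020). Learning disconnected manifolds: a no GAN's land. *ICML*.
- Venturi, L., Bandeira, A., and Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*.
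- Verine, A., Pydi, M. S., Negrevergne, B., and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. *AISTATS*. arXiv:2311.00460.

---

# Supplementary Materials

We rescale the data so that $L=1$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

## A Laguerre Families

A *family* is an $N$-tuple $A$ of nonempty closed subsets of $\mathbb R^m$, with masses $v_i(A)=\gamma(A_i)$. It is *$\sigma$-separated* if $\operatorname{dist}(A_i,A_j)\ge\sigma_{ij}$ for all $i\ne j$. Inclusion of families is coordinatewise. Put $\sigma^0_{ij}=|x_i-x_j|$. By Kirszbraun's extension theorem, $A$ is $\sigma^0$-separated if and only if some $G\in\mathcal G$ equals $x_i$ on each $A_i$.

Families converge when their distance functions converge locally uniformly. Separation and inclusion pass to limits, and $v$ is upper semicontinuous. The families with $v\ge u>0$ form a compact metrizable space.

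For distinct *sites* $a_i\in\mathbb R^m$ and weights $c>0$, let
$$\ell_i(y)=\langle a_i,y\rangle+\tfrac12|a_i|^2-\log c_i,\qquad C_i=\{\ell_i=\max_j\ell_j\},$$
so that $c_i\varphi(y+a_i)=e^{-\ell_i(y)}\varphi(y)$. The *Laguerre family* $B(a,c)$ consists of the sets $B_i=a_i+C_i$. It is unchanged when all sites are translated. Let
$$Z_a(c)=\int\min_ic_i\varphi(y+a_i)\,dy=\langle c,v(B(a,c))\rangle.$$
This function depends only on the distances between the sites. It equals $Z$ when these distances are $\sigma^0$.

**Lemma A.1.**

- (a) *$\operatorname{dist}(B_i,B_j)\ge|a_i-a_j|$, with equality if $C_i\cap C_j\neq\emptyset$.*
- (b) *$Z_a$ is concave and differentiable, with gradient $v(B(a,c))$. For every $c'>0$ we have $\langle c',v(B(a,c))\rangle\ge Z_a(c')$. Equality forces $B(a,c')=B(a,c)$ up to null sets.*
- (c) *For $u>0$ there is $c$ with $v(B(a,c))=\lambda_a(u)u$, where $\lambda_a(u)=\max_{c'}Z_a(c')/\langle c',u\rangle$.*
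- (d) *Each $v_i(B(a,c))$ is log-concave in $\log c$.*
- (e) *If the sites are affinely independent, any two cells share a facet. When such sites move, $dZ_a(c)=-\sum_{i<j}\beta_{ij}\,d|a_i-a_j|$, where $\beta_{ij}>0$ is the integral of $c_i\varphi(y+a_i)$ over that facet.*

*Proof.* For $y\in C_i$ and $y'\in C_j$ we have $\langle y-y',a_i-a_j\rangle\ge0$, which gives (a). Part (b) holds because the integrand of $Z_a$ is a minimum of linear functions of $c$, and ties form a null set. For (c), maximize $Z_a$ on $\{c\ge0:\langle c,u\rangle=1\}$. The function vanishes on the boundary, so its gradient at the maximum is proportional to $u$. Part (d) is Prékopa's theorem, since the inequalities defining $C_i$ are linear in $(y,\log c)$. For (e), affine independence lets the differences $\ell_i-\ell_1$ take arbitrary values. The divergence theorem then gives
$$\nabla_{a_i}Z_a=c_i\int_{C_i}\nabla\varphi(y+a_i)\,dy=-\sum_j\beta_{ij}\frac{a_i-a_j}{|a_i-a_j|}.\qquad\square$$

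## B Proof for Theorem 2

### B.1 Reduction to a variational problem

Coordinates with $u_i=0$ impose no constraint, so we drop them. If at most one coordinate remains, $\mathcal G(u)$ is star-shaped about a constant map. We may therefore assume $u>0$ and $N\ge2$.

Fix $\varepsilon\in(0,\frac12)$. Fix also a box $\Sigma=\{\sigma^-\le\sigma\le\sigma^+\}$ with nonempty interior, all of whose points are the edge lengths of nondegenerate simplices. Let $\mathcal S$ be the compact set of $\sigma^-$-separated families with $v\ge(1-\varepsilon)u$. Call $\mathcal C\subset\mathcal S$ *isolated* if $\mathcal C$ and $\mathcal S\setminus\mathcal C$ are closed and no member of either is included in a member of the other.

**Proposition B.1.** *Suppose that $\mathcal C$ is isolated and contains a $\sigma^+$-separated family with $v\ge u$. Then for every $\sigma\in\Sigma$, it contains a Laguerre family with $|a_i-a_j|=\sigma_{ij}$ for all $i,j$.*

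*Proof of Theorem 2 from Proposition B.1.* For small $\eta>0$, the numbers $((1-\eta)(\sigma_{ij}^0)^2+\eta^2)^{1/2}$ are the edge lengths of a nondegenerate simplex. Hence admissible boxes exist below $\sigma^0$ and arbitrarily close to it.

Suppose that $\mathcal G(u)$ is the disjoint union of nonempty closed sets $\mathcal G_1$ and $\mathcal G_2$. Let $\mathcal S_k$ consist of the families with $v\ge u$ such that some $G\in\mathcal G_k$ equals $x_i$ on each $A_i$. These two nonempty compact sets cover the $\sigma^0$-separated families with $v\ge u$. There is no inclusion between them, since the segment between the corresponding generators would lie in $\mathcal G(u)$.

By compactness, there is no inclusion between small closed neighborhoods of $\mathcal S_1$ and $\mathcal S_2$ either. These neighborhoods cover $\mathcal S$ when $\varepsilon$ is small and $\sigma^-$ is close to $\sigma^0$. They split $\mathcal S$ into two isolated sets.

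Fix $\sigma\in\Sigma$. By Proposition B.1, both isolated sets contain a Laguerre family with distances $\sigma$. But the set of all such families in $\mathcal S$ is connected. Indeed, the sites range over an orbit of $SO(m)$ up to translation, and $\log c$ ranges over a convex set by Lemma A.1(d). This contradiction proves connectedness.

If $\langle c,u\rangle\le Z(c)$ for some $c$, then $\mathcal G(u)\ne\emptyset$ by Lemma A.1(a,c). Conversely, suppose that $\mathcal G(u)\neq\emptyset$. Proposition B.1 with $\mathcal C=\mathcal S$ gives $\lambda_a(u)\ge1-\varepsilon$ for sites with distances $\sigma$. Let $\sigma\to\sigma^0$ and $\varepsilon\to0$. $\square$

We now prove Proposition B.1. Put
$$\Theta(v)=-\frac1\beta\log\sum_ie^{-\beta v_i/u_i},\qquad\beta=\frac{2\log N}\varepsilon.$$
This function is smooth, has positive partial derivatives, and satisfies $0\le\min_i v_i/u_i-\Theta(v)\le\varepsilon/2$.

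Let $W(\sigma)\ge1-\varepsilon/2$ be the maximum of $\Theta(v(A))$ over the $\sigma$-separated $A\in\mathcal C$. We call a family that attains it a *maximizer*. A maximizer $A$ has the following property.

> **(★)** If the families $A^k$ are $\sigma$-separated and every limit point of every sequence $z^k\in A_i^k$ lies in $A_i$, then $\Theta(v(A^k))\le\Theta(v(A))$ for large $k$.

Otherwise, a subsequence with larger values of $\Theta$ lies in $\mathcal S$ and converges to a family included in $A$. That limit belongs to $\mathcal C$, and so does the tail of the subsequence. This contradicts maximality.

### B.2 Some maximizer is a Laguerre family

**Lemma B.2.** *Every $\sigma\in\Sigma$ has a maximizer $B(a,c)$ such that $|a_i-a_j|=\sigma_{ij}$ whenever $C_i$ and $C_j$ share a facet.*

*Proof.* Choose points $b_i\in\mathbb R^{N-1}$ at mutual distances $\sigma_{ij}$, and set $b_{ij}=(b_i-b_j)/\sigma_{ij}$. Take a maximizer $A$ and write $d_i=\operatorname{dist}(\cdot,A_i)$. We *saturate* it by replacing each $A_i$ in turn with
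$$\{d_j\ge\sigma_{ij}\text{ for all }j\ne i\}.$$
The result is still a maximizer, and each $A_i$ now equals this set. Put $v=v(A)$ and $c=\nabla\Theta(v)>0$. For perturbations as in (★), the change of masses $\Delta$ satisfies
$$\langle c,\Delta\rangle\le C|\Delta|^2.\tag{1}$$

**Step 1: walls and angles.** Let $S_{ij}=\{d_i=d_j\}$. This set is null, since at almost every point of it the two functions would have the same gradient, and hence the same nearest point. Define
$$g_{ij}=\operatorname{sign}(d_j-d_i)\operatorname{dist}(\cdot,S_{ij}),\qquad e_{ij}=g_{ij}-\sigma_{ij}/2.$$
The functions $g_{ij}=-g_{ji}$ are 1-Lipschitz. For $z\in A_i$ and $w\in S_{ij}$, we have $\sigma_{ij}\le|z-w|+d_j(w)\le2|z-w|$. Together with saturation, this gives
$$A_i=\{e_{ij}\ge0\text{ for all }j\ne i\}.$$

Suppose that $e_{il}(z)\ge-\eta$ for all $l\neq i$. In this step, $o(1)$ tends to zero with $\eta$, uniformly in $z$.

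We first show that $d_i(z)=o(1)$. If $z\notin A_i$, saturation gives $l$ and $z'\in A_l$ with $\sigma_{il}-\eta\le|z-z'|<\sigma_{il}$. Let $w\in[z,z']$ be at distance $\sigma_{il}/2-\eta$ from $z$. Then $g_{il}(w)\ge0$, so $d_i(w)\le d_l(w)\le\sigma_{il}/2+\eta$. A point of $A_i$ nearest to $w$ is at distance at least $\sigma_{il}$ from $z'$. By the parallelogram law, it equals $2w-z'+o(1)=z+o(1)$.

Suppose also that $e_{ij}(z)\le\eta$. Let $w$ be a point of $S_{ij}$ nearest to $z$, and put $n_j=(z-w)/|z-w|$. Then $d_j(w)=d_i(w)\le\sigma_{ij}/2+o(1)$. The parallelogram law now shows that $A_j$ contains a point $z-\sigma_{ij}n_j+o(1)$. If $e_{ik}(z)\le\eta$ as well, the separation of $A_j$ and $A_k$ yields
$$\langle n_j,n_k\rangle\le\langle b_{ij},b_{ik}\rangle+o(1).\tag{2}$$
For $\eta=0$ the error terms vanish. Note that $n_j=\nabla e_{ij}(z)$ wherever this gradient exists.

**Step 2: needles.** We use the following decomposition of Lebesgue measure (Klartag, 2017, Theorem 1.4, with curvature-dimension condition $CD(0,m)$). Consider the maximal open segments on which a 1-Lipschitz function grows at unit speed. The measure on their union disintegrates along these segments, and the conditional densities are $h^{m-1}$ with $h$ smooth, positive and concave. The endpoints of the segments form a null set (Caffarelli et al., 2002).

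For $g_{ij}$, these segments cover almost every point, and the closure of each meets $S_{ij}$. We index them by $q=(w,n)$, with $w\in S_{ij}$ and $|n|=1$, and call them *needles*. Write
$$z_q(t)=w+(\sigma_{ij}/2+t)n,\qquad t\in I_q,$$
so that $e_{ij}(z_q(t))=t$. Then $\gamma$ is a mixture, under a probability measure $\pi(dq)$, of probability densities $\rho_q=h_q^{m-1}\varphi(z_q)$ on the open intervals $I_q$. In particular,
$$(\log\rho_q)''\le-1.\tag{3}$$

Let $t_0=\min(1,\min_{i\neq j}\sigma_{ij}/8)$. For $t\in I_q\cap[-t_0,t_0]$, concavity gives $(\log\rho_q)'(t)\le C+|z_q(t)|$. It also gives $h_q(t)\le3h_q(t')$ for $t'\in[-2t_0,-t_0]$. Hence
$$M_q:=\sup_{t\in I_q,\,|t|\le t_0}e^{|z_q(t)|}\rho_q(t)\le C\int e^{4|z_q|}\rho_q,$$
so $M_q$ is $\pi$-integrable. It dominates all limits over needles below. In particular, for every interval $I\subset[-t_0,t_0]$,
$$\int_{\{e_{ij}\in I\}}e^{|z|}\,d\gamma\le C|I|.\tag{4}$$

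Call $q$ *active* if $(-\sigma_{ij}/2,0)\subset I_q$, $z_q(0)\in A_i$ and $\rho_q(0-)>0$. By Step 1, such a needle extends back to $z_q(-\sigma_{ij})\in A_j$. It therefore contains $w$ and is determined by $w$. Call an active needle *regular* if $0\in I_q$ and $e_{ik}(z_q(0))>0$ for all $k\ne i,j$. Set
$$\mu_{ij}(dq)=\rho_q(0)\,1_{\rm regular}(q)\,\pi(dq).$$

**Step 3: random motion of the walls.** For $\theta\in\mathbb R^{N-1}$ and $\xi\in\mathbb R^m$, the sets
$$\{z:e_{ij}(z+\xi)\ge-\langle\theta,b_{ij}\rangle\text{ for all }j\neq i\}$$
form a $\sigma$-separated family. Let $V_i(\theta,\xi)$ be their masses, and put $H=\langle c,V-v\rangle$. By (1), (4) and the boundedness of $H$,
$$H(\theta,0)\le C|\theta|^2\quad\text{for all }\theta.\tag{5}$$

Now let $\theta$ be standard Gaussian. Fix $i$, and write $e=(e_j)_{j\ne i}$ for $(e_{ij})_{j\neq i}$. The matrix $U_{jk}=\langle b_{ij},b_{ik}\rangle$ is positive definite with unit diagonal. Let
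$$F_s(r)=\Pr\big(r_j\ge-s\langle\theta,b_{ij}\rangle\text{ for all }j\neq i\big).$$
The derivative $\partial_jF_s$ is the $\mathcal N(0,s^2)$ density at $r_j$, times the conditional probability of the other constraints. For $j\ne k$, the derivative $\partial_{jk}F_s\ge0$ has the same form with a bivariate density. For fixed $\eta>0$ and $s\to0$, the first and second derivatives that involve $j$ tend to zero uniformly outside $\{|r_j|\le\eta,\ \min_lr_l\ge-\eta\}$.

The heat equation $s^{-1}\partial_sF_s=\sum_{j,k}U_{jk}\partial_{jk}F_s$ and the identity $|\nabla e_j|=1$ give
$$\frac1s\frac d{ds}\mathbb EV_i(s\theta,0)=\sum_jD_j+\sum_{j\ne k}T_{jk},\tag{6}$$
where
$$D_j=\int\big\langle\nabla[\partial_jF_s(e)],\nabla e_j\big\rangle\,d\gamma,\qquad T_{jk}=\int\big(U_{jk}-\langle\nabla e_j,\nabla e_k\rangle\big)\,\partial_{jk}F_s(e)\,d\gamma.$$

*The corner terms $T_{jk}$.* Put $\delta_0=(1-|U_{jk}|)/2>0$. Let $R$ be the set where $|\langle\nabla e_j,\nabla e_k\rangle|\le1-\delta_0$. We claim that
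$$\gamma\big(R\cap\{|e_j|\le\eta,\ |e_k|\le\eta\}\big)\le C\eta^2.\tag{7}$$

We may assume $\eta\le t_0$. Cut $\mathbb R^m$ into cubes of a small fixed side. Classify the points of the set in (7) by three cubes: their own, and those containing their nearest points in $S_{ij}$ and $S_{ik}$. Each cube carries a bounded number of classes.

For a nonempty class, consider the distance functions to the two corresponding pieces of $S_{ij}$ and $S_{ik}$. On the cube they equal $\langle n,\cdot\rangle$ and $\langle n',\cdot\rangle$, up to functions whose Lipschitz constant is small with the side. Here $n,n'$ are unit vectors with $|\langle n,n'\rangle|\le1-\delta_0$. The pair of distances is therefore uniformly bi-Lipschitz on each plane parallel to $n$ and $n'$. By Fubini's theorem, the class has volume at most $C\eta^2$. Summing with Gaussian weights proves (7).

Summing (7) over dyadic values of $\eta/s$ gives $\int_R\partial_{jk}F_s(e)\,d\gamma\le C$. Fix $\delta<\delta_0$. By (2), the factor $U_{jk}-\langle\nabla e_j,\nabla e_k\rangle$ is at least $-\delta$, except on a region whose contribution vanishes as $s\to0$. Outside that region and outside $R$, we must have $\langle\nabla e_j,\nabla e_k\rangle<-1+\delta_0$, so the factor is at least $\delta_0$. Since $\delta$ is arbitrary,
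$$\liminf_{s\to0}T_{jk}\ge0,\qquad T_{jk}\ge\delta_0\int\partial_{jk}F_s(e)\,d\gamma-C.\tag{8}$$

*The wall terms $D_j$.* Put $J_q(t)=\partial_jF_s(e(z_q(t)))$ and $t_q=\min(t_0,\sup I_q)$. Integration by parts along the needles with $t_q>-t_0$ gives
$$D_j=\int\Big[\rho_q(t_q-)J_q(t_q)-\int_{-t_0}^{t_q}\rho_q'J_q\,dt\Big]\pi(dq)+o(1).\tag{9}$$
The first term in the bracket is nonnegative, and the second is at least $-CM_q$.

*Almost every active needle is regular.* Suppose that active needles of positive measure end at $t=0$. On them $J_q(0)\ge c_0/s$, so $D_j\ge c_0/s-C$.

Suppose instead that active needles of positive measure have $e_k(z_q(0))=0$ for some $k\ne j$. On them $\partial_{jk}F_s(e(z_q(t)))\ge c_0/s^2$ for $t\in[-s,0]$, because every $e_l$ is 1-Lipschitz. Then (8) gives $T_{jk}\ge c_0/s-C$.

All other terms of (6) are bounded below, for every $i$. In either case we would get $\mathbb EH(s\theta,0)\ge c_0s$ for small $s$, contrary to (5).

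On an inactive needle, the bracket in (9) has nonnegative lower limit. Indeed, either the needle ends before $0$, or another constraint fails near $z_q(0)$, or its density vanishes at $0$. On a regular needle, the bracket tends to $-\rho_q'(0)$. Fatou's lemma therefore yields
$$\liminf_{s\to0}\frac1s\frac d{ds}\mathbb EV_i(s\theta,0)\ge-\sum_j\int(\log\rho_q)'(0)\,d\mu_{ij}.\tag{10}$$

**Step 4: first variation.** Let $k_j^s$ be uniformly bounded functions. Suppose that $k_j^s(z)\to k_j(q)$ as $(s,z)\to(0,z_q(0))$, for every regular needle $q$ of the pair $(i,j)$. Let $\zeta$ be continuous with $|\zeta|\le Ce^{|z|}$. Then, as $(r,s)\to0$,
$$\int\zeta\,\big(1_{\{e\ge r+sk^s\}}-1_{\{e\ge r\}}\big)\,d\gamma=-s\sum_j\int\zeta(z_q(0))\,k_j(q)\,d\mu_{ij}+o(s).\tag{11}$$
To see this, change one constraint at a time and integrate along its needles. A regular needle gives the stated term, and an inactive one gives $o(s)$. Dominated convergence concludes.

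Let $\kappa$ be bounded and continuous. Replace the constraint $e_{ij}\ge0$ by
$$g_{ij}(z)\ge0\quad\text{and}\quad|z-w|\ge\sigma_{ij}/2+s\kappa(w)\ \text{ for all }w\in S_{ij}.$$
Do the same for $e_{ji}\ge0$, with $-\kappa$. The family stays $\sigma$-separated, since any segment between the two sets crosses $S_{ij}$. On a regular needle, $z_q(0)$ has a unique nearest point in $S_{ij}$, so (11) applies with $k_j(q)=\kappa(w)$. Using (1) for both signs of $s$, we obtain
$$c_i\mu_{ij}=c_j\mu_{ji}=:\omega_{ij},$$
where needles are identified with their points $w$. We write $n_{ij}=-n_{ji}$ for their directions, and $|\omega_{ij}|$ for the total mass.

Thus $\omega_{ij}$-almost every needle is regular at both ends, and these ends are $\sigma_{ij}$ apart. By (3), its two terms in (10) add up to at least $\sigma_{ij}$. Integrating in $s$, we obtain
$$\mathbb EH(s\theta,0)\ge\frac{s^2}2\sum_{i<j}\sigma_{ij}|\omega_{ij}|-o(s^2).\tag{12}$$

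Next apply (11) with $sk_j^s(z)=e_{ij}(z)-e_{ij}(z+s\xi)$. This gives the Gauss–Green formula
$$-\int_{A_i}\partial_\xi(\zeta\varphi)\,dz=\sum_j\int\zeta(z_q(0))\,\langle n_{ij},\xi\rangle\,d\mu_{ij},\tag{13}$$
valid for $\zeta$ a polynomial or a smooth function of compact support.

**Step 5: second variation.** Define a linear map $\Lambda$ and a quadratic form $Q$ by
$$\Lambda_i(\theta,\xi)=\sum_j\int\big(\langle\theta,b_{ij}\rangle+\langle\xi,n_{ij}\rangle\big)\,d\omega_{ij},$$
$$Q(\theta,\xi)=\sum_{i<j}\sigma_{ij}\int\big(\langle\theta,b_{ij}\rangle+\langle\xi,n_{ij}\rangle\big)^2d\omega_{ij}.$$
Translating a set by $-\xi$ amounts to weighting it by $e^{\langle z,\xi\rangle-|\xi|^2/2}$. Expand this weight to second order, and apply (11) and (13) with $\zeta=1$ and $\zeta=\langle z,\xi\rangle$. The two ends of a needle differ by $\sigma_{ij}n_{ij}$, so
$$c_i\big(V_i(\theta,\xi)-v_i\big)=\Lambda_i(\theta,\xi)+o(|\theta|+|\xi|),$$
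$$H(\theta,\xi)=H(\theta,0)+\tfrac12\big(Q(\theta,\xi)-Q(\theta,0)\big)+o(|\theta|^2+|\xi|^2).\tag{14}$$

If $\Lambda(0,\xi)=0$, then (1) and (14) give $Q(0,\xi)=0$. By (13), each $1_{A_i}$ is then invariant in the direction $\xi$, up to null sets. Since $\sum_i\Lambda_i=0$ and $m\ge2N-2$, such directions include a subspace $Y$ of dimension $N-1$.

Replace each $A_i$ by the support of $1_{A_i}dz$, and saturate again. Since $\mathcal C$ is isolated, the result is a maximizer, and it is exactly invariant under $Y$. Everything above applies to it. We may therefore assume that no $g_{ij}$ depends on the component $y\in Y\cong\mathbb R^{N-1}$ of $z$.

We claim that $\Lambda(\theta_0,\xi)=0$ implies $Q(\theta_0,\xi)=0$. The case $\theta_0=0$ is done, so normalize $|\theta_0|=1$. Let $\Pi$ be the projection on $\theta_0^\perp$. For $t\in\mathbb R$, consider the functions
$$\widehat g_{ij}(z)=\frac{g_{ij}(z+st\xi)+s\langle\Pi y+t\theta_0,b_{ij}\rangle}{\sqrt{1+s^2|\Pi b_{ij}|^2}}.$$
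They are 1-Lipschitz and antisymmetric in $(i,j)$. Hence the sets $\{\widehat g_{ij}\ge\sigma_{ij}/2\text{ for all }j\neq i\}$ are $\sigma$-separated. Let $\Delta(s,t)$ be their change of masses.

Since $y$ is centered and $\Lambda(\theta_0,\xi)=0$, we have $\Delta(s,t)=o(s)$ for fixed $t$. We also have $|\Delta|\le Cs(1+|t|)$. Let $t$ be an independent standard Gaussian. Inequality (1) holds for small $s$ and all $|t|\le s^{-1/2}$, so
$$\mathbb E\langle c,\Delta\rangle\le o(s^2).$$

On the other hand, $\theta=\Pi y+t\theta_0$ is standard Gaussian. The denominator of $\widehat g_{ij}$ raises the threshold on $e_{ij}$ by $s^2\sigma_{ij}|\Pi b_{ij}|^2/4+O(s^4)$. By (4) and (11),
$$\mathbb E\langle c,\Delta\rangle=\mathbb EH(s\theta,st\xi)-\frac{s^2}2\,\mathbb EQ(\Pi y,0)+o(s^2).$$
The sum in (12) equals $\mathbb EQ(\theta,0)$. Therefore (12) and (14) give
$$\mathbb EH(s\theta,st\xi)\ge\frac{s^2}2\,\mathbb EQ(\theta,t\xi)-o(s^2)=\frac{s^2}2\big(\mathbb EQ(\Pi y,0)+Q(\theta_0,\xi)\big)-o(s^2).$$
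Hence $Q(\theta_0,\xi)=0$, as claimed.

The vector $\Lambda(\theta,0)$ is obtained by applying the graph Laplacian with weights $|\omega_{ij}|/\sigma_{ij}$ to $(\langle\theta,b_i\rangle)_i$. By affine independence, the latter vector is arbitrary up to an additive constant. By antisymmetry, $\Lambda(0,\xi)$ sums to zero on each component of the graph. There is thus a linear map $\xi\mapsto\theta(\xi)$ with $\Lambda(\theta(\xi),\xi)=0$. Define $a_i\in\mathbb R^m$ by $\langle\xi,a_i\rangle=-\langle\theta(\xi),b_i\rangle$. The claim gives
$$\sigma_{ij}n_{ij}=a_i-a_j\qquad\omega_{ij}\text{-almost everywhere}.\tag{15}$$

**Step 6: the cells.** Put $\Omega_i=A_i-a_i$. By (15), the two ends of a needle, translated by $-a_i$ and $-a_j$ respectively, give the same point $y$. Regard $\omega_{ij}$ as a measure in $y$. Then (13) gives the distributional gradient
$$\nabla1_{\Omega_i}=\sum_j\frac{a_i-a_j}{\sigma_{ij}}\,\alpha_{ij},\qquad\alpha_{ij}(dy)=\frac{\omega_{ij}(dy)}{c_i\varphi(y+a_i)}.$$

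For fixed $i$, the measures $\alpha_{ij}$ are mutually singular, by the definition of regular needles. By De Giorgi's structure theorem, each is the restriction of $\mathcal H^{m-1}$ to a subset of the reduced boundary of $\Omega_i$. The measures $\alpha_{ij}$ and $\alpha_{ji}$ have the same null sets, so they are equal. Hence $\alpha_{ij}$ is carried by the hyperplane $\{\ell_i=\ell_j\}$, where the $\ell_i$ are defined from $(a,c)$ as in Appendix A.

It also follows that $\sum_i1_{\Omega_i}$ is almost everywhere equal to a positive integer. The sets $A_i$ are disjoint, so comparing volumes in a large ball shows that this integer is $1$.

Up to null sets, the $\Omega_i$ thus partition $\mathbb R^m$ into unions of chambers of a finite hyperplane arrangement. On a facet between $\Omega_i$ and $\Omega_j$ we have $\ell_i=\ell_j$, and $a_i-a_j$ points into $\Omega_i$. The function that equals $\ell_i$ on $\Omega_i$ is therefore continuous and convex along generic lines. It agrees with each $\ell_i$ on an open set, so it is $\max_i\ell_i$.

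The sites are distinct. If $a_i=a_j$, then $\ell_i=\ell_j$. The interior of $\{\ell_i=\max_l\ell_l\}$ would be covered by the disjoint closed sets $\Omega_l$ with $a_l=a_i$, and at least two of them would meet it. This is impossible for a connected set.

Hence $B(a,c)$ is included in $A$ and has the same masses, so it is a maximizer. Equation (15) gives the distances across its facets. $\square$

### B.3 Bending the sites

**Lemma B.3.** *Let $B=B(a,c)$ be a maximizer for $\sigma$. Suppose that every pair satisfies $|a_i-a_j|=\sigma_{ij}$ or $\operatorname{dist}(B_i,B_j)>\sigma_{ij}$. Then $|a_i-a_j|=\sigma_{ij}$ for all pairs.*

*Proof.* Suppose not. Since $m\ge2N-2$, we can place the sites $a_i$ and a simplex $(b_i)$ with edge lengths $\sigma$ in orthogonal subspaces. For small $\alpha>0$, put
$$a_i^\alpha=\cos\alpha\;a_i+\sin\alpha\;b_i.$$
These sites are affinely independent, and
$$|a_i^\alpha-a_j^\alpha|^2=\cos^2\alpha\,|a_i-a_j|^2+\sin^2\alpha\;\sigma_{ij}^2.$$
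Say that $i$ and $j$ *touch* if $C_i\cap C_j\ne\emptyset$. In that case $|a_i-a_j|\ge\sigma_{ij}$, by Lemma A.1(a).

*Case 1: every touching pair has $|a_i-a_j|=\sigma_{ij}$.* The polytopes $\operatorname{conv}\{a_i:y\in C_i\}$ form the dual subdivision of the convex hull of the sites. Each is congruent to a face of the simplex $(b_i)$. The piecewise affine map $a_i\mapsto b_i$ is then an isometry on each piece, so it is 1-Lipschitz. Thus $|a_i-a_j|\ge\sigma_{ij}$ for all pairs, and some inequality is strict. Lemma A.1(e) gives $Z_{a^\alpha}(c)>Z_a(c)$.

*Case 2: some touching pair has $|a_i-a_j|>\sigma_{ij}$.* Take $y_0\in C_i\cap C_j$ in the span of the sites. Take $y_1$ in the span of the simplex with
$$\langle b_i,y_1\rangle=\langle b_j,y_1\rangle\ge\langle b_l,y_1\rangle+1\qquad(l\ne i,j).$$
At $y_0+y_1$, the affine functions of $(a^\alpha,c)$ equal $\ell_l(y_0)+\alpha\langle b_l,y_1\rangle+O(\alpha^2)$. The facet between $i$ and $j$ therefore contains a disc of radius $c_0\alpha$ near this point. So $\beta_{ij}\ge c_0\alpha^{m-1}$.

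Now take a pair $k,l$ that does not touch. The convex piecewise affine function $\max_r\ell_r-\min(\ell_k,\ell_l)$ has a positive minimum. The facet between $k$ and $l$ thus lies at distance at least $c_0/\alpha$ from the origin, and $\beta_{kl}\le Ce^{-c_0/\alpha^2}$. Lemma A.1(e) gives
$$Z_{a^\alpha}(c)\ge Z_a(c)+c_0\alpha^{m+1}.$$

In both cases, Lemma A.1(c) provides $B^\alpha=B(a^\alpha,c^\alpha)$ with masses $\lambda_\alpha v(B)$, where
$$\lambda_\alpha\ge Z_{a^\alpha}(c)/Z_a(c)>1.$$
These masses are bounded below. After scaling, a subsequence of the $c^\alpha$ therefore converges to some $c'>0$ as $\alpha\to0$. In the limit we have $Z_a(c')\ge\langle c',v(B)\rangle$. Lemma A.1(b) then gives $B(a,c')=B$, so $B^\alpha\to B$ along the subsequence.

In Case 1, the family $B^\alpha$ is $\sigma$-separated, which contradicts (★).

In Case 2, intersect its sets with the ball of radius $\alpha^{-1/2}$. This costs at most $Ce^{-c_0/\alpha}$, so every mass remains larger than in $B$. Pairs with $|a_i-a_j|=\sigma_{ij}$ are separated, by Lemma A.1(a). Inside the ball, the points of $B_i^\alpha$ violate the linear inequalities defining $B_i$ by $o(1)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation. The truncated sets thus lie within $o(1)$ of the $B_i$, and the remaining pairs are separated too. This again contradicts (★). $\square$

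### B.4 Proof of Proposition B.1

Lemma B.3 requires a strict inequality that Lemma B.2 does not provide. We obtain it by varying $\sigma$.

The function $W$ is upper semicontinuous by compactness. It is also lower semicontinuous, because a thin boundary layer can be removed from the polyhedra of Lemma B.2.

For a set $E$ of pairs, let $\Sigma_E$ consist of the $\sigma\in\Sigma$ that have a *witness*. A witness is a maximizer $B(a,c)$ whose facets all belong to pairs in $E$, and with $|a_i-a_j|=\sigma_{ij}$ on $E$. By Lemma B.2, the finitely many sets $\Sigma_E$ cover $\Sigma$.

*Each $\Sigma_E$ is closed.* Take witnesses for a convergent sequence in $\Sigma_E$. Their facet graphs are connected, so their sites are bounded after translation. Their masses are bounded below, so their weights stay in a compact subset of $(0,\infty)^N$ after scaling. Pass to limits $(a,c)$. The limit sites are distinct, by the argument at the end of Step 6 applied to the limits of the cells. Every facet of the limit persists for nearby parameters. Since $W$ is continuous, $B(a,c)$ is a witness.

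*If $E$ omits a pair, $\Sigma_E$ has empty interior.* Otherwise it contains a segment $\sigma(t)=\sigma+t1_{E^c}$, for $0\le t\le t_1$. We show that $W$ is constant on this segment.

Take a witness $B$ for $\sigma(t)$, with $t<t_1$. For every pair $\{i,k\}\notin E$, remove from $B_i$ the points at distance less than $\sigma_{ik}(t)+\delta$ from $B_k$. These points lie within $\delta$ of $\partial B_i$.

As $\delta\to0$, they cannot accumulate in the relative interior of a facet, say the one facing $B_j$. At such a point, the outward normal ray would meet $B_j$ at distance $\sigma_{ij}(t)$ and $B_k$ at distance $\sigma_{ik}(t)$. This would give $\sigma_{jk}(t)\le|\sigma_{ij}(t)-\sigma_{ik}(t)|$, which is false in a nondegenerate simplex. The removed mass is therefore $o(\delta)$.

The continuous nonincreasing function $W(\sigma(t))$ thus has zero right derivative everywhere, so it is constant. A witness for $\sigma(t_1)$ is then a maximizer for $\sigma$, and it satisfies the hypothesis of Lemma B.3. Its sites are consequently affinely independent. By Lemma A.1(e), all pairs share a facet, contrary to the choice of $E$.

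A finite union of closed sets with empty interior is nowhere dense. Hence the closed set $\Sigma_E$ for the complete set of pairs is all of $\Sigma$. $\square$

## C Proof for Theorem 1

If $\widetilde P$ has masses $\tilde p_i$ at the points $x_i$, then, with the usual conventions at zero,
$$\mathcal D_f(P\Vert\widetilde P)=\mathcal D(\tilde p):=\sum_i\tilde p_if(p_i/\tilde p_i)+\Big(1-\sum_i\tilde p_i\Big)f(0).$$
The function $\mathcal D$ is convex and lower semicontinuous. By data processing, it is nonincreasing in each coordinate. Any measure of mass at most one below $K\widehat P_G$ can be completed to a probability below $K\widehat P_G$. Hence
$$\mathcal L_K(G)=\min\Big\{\mathcal D(\tilde p):\ \tilde p\ge0,\ \sum_i\tilde p_i\le1,\ G\in\mathcal G(\tilde p/K)\Big\}.\tag{16}$$

**Part 1.** Taking $c'=(1,\dots,1)$ in Lemma A.1(c) shows that
$$\sum_iu_i\le1/K_0\quad\Longrightarrow\quad\mathcal G(u)\ne\emptyset.\tag{17}$$
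This is immediate for $u>0$, and extends to $u\ge0$ by compactness. In particular, $\mathcal G(p/K)$ is nonempty, and the loss vanishes on it.

Given $G$, let $\tilde p$ attain (16), and put $\tilde p^t=(1-t)\tilde p+tp$. The set
$$\{(t,G')\in[0,1]\times\mathcal G:\ G'\in\mathcal G(\tilde p^t/K)\}$$
is compact. Its fibers over $[0,1]$ are nonempty by (17) and connected by Theorem 2. The set is therefore connected.

Its projection on $\mathcal G$ contains both $G$ and $\mathcal G(p/K)$. By (16) and convexity, the loss on this projection is at most $\mathcal L_K(G)$. Every nonempty sublevel set is thus a union of connected sets that all contain $\mathcal G(p/K)$, so it is connected.

**Part 2.** Choose a minimal subset of $X$ whose critical budget exceeds $K$. It has at least two points. We consider only targets on this subset, and we restrict $Z$ and all vectors to it.

Put $u^0=\nabla Z(1,\dots,1)$ and $h=1/K-\sum_iu_i^0>0$. Minimality gives $u^0>0$, since a point with a null cell could be dropped. Together with (17), it also gives $\mathcal G(u)\ne\emptyset$ whenever $\sum_iu_i\le1/K$ and some $u_i$ vanishes.

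Let
$$\mathcal U=\{u:\langle c,u\rangle\ge Z(c)\text{ for all }c>0\}.$$
This convex set contains $u^0$. Since $Z$ is differentiable,
$$u\in\mathcal U\ \text{ and }\ \langle c,u\rangle\le Z(c)\quad\Longrightarrow\quad u=\nabla Z(c).\tag{18}$$

For $\lambda$ in the open probability simplex, put $u=u^0+h\lambda$ and $p=Ku$. Theorem 2 gives $\mathcal G(u)=\emptyset$. Let $\mathbf e_i$ be the coordinate vectors, and define
$$t_i(\lambda)=\max\{t:u-t\mathbf e_i\in\mathcal U\}\in[h\lambda_i,\min(h,u_i)].$$
The set $\mathcal G(u-t_i\mathbf e_i)$ is nonempty. For $t_i=u_i$ this was noted above. For $t_i<u_i$ it follows from Theorem 2 and compactness.

Each $t_i$ is concave, and hence continuous. As $\lambda\to\mathbf e_j$, we have $t_j\to h$. By (18) with $c=(1,\dots,1)$, we also have $\limsup t_i<h$ for $i\ne j$. No index can therefore be the unique minimizer of $t_i(\lambda)$ for all $\lambda$. Since the simplex is connected, we can fix $\lambda$ such that $t_*=\min_it_i$ is attained at least twice.

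For the total variation distance, (16) reads
$$\mathcal L_K(G)=K\sum_i(u_i-v_i(G))_+.$$
Consider the simplex with vertices $u$ and $u-t_*\mathbf e_i$, which lies in $\mathcal U$. Any point $u'$ of it other than a vertex is positive. If $\langle c,u'\rangle\le Z(c)$ held for some $c$, then two distinct vertices would satisfy the same inequality, contrary to (18). So $\mathcal G(u')=\emptyset$, by Theorem 2.

It follows that $\min\mathcal L_K=Kt_*$, and that the set of minimizers is the union of the closed sets $\mathcal G(u-t_*\mathbf e_i)$. At least two of them are nonempty. They are pairwise disjoint, because $\mathcal G(u)=\emptyset$. $\square$

## D Remaining Proofs

**Proof for Proposition 1.** We have $\mathcal L_1=\log2-\frac12\sum_j\psi(p_j,v_j)$, where
$$\psi(p,v)=p\log(1+v/p)+v\log(1+p/v).$$
Let $G$ be a generator other than the constant $x_i$. Put $\eta=1-v_i>0$ and $\epsilon=\sum_{j\ne i}v_j$. Its loss exceeds that of the constant generator by at least
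$$\tfrac12\eta\log(1+p_i)-\tfrac N2\,\epsilon\,\big(1+\log(1+1/\epsilon)\big),$$
where the second term is zero if $\epsilon=0$. As $G$ approaches the constant, $\epsilon\to0$. The Gaussian isoperimetric inequality gives
$$\eta\ge\Phi\big(\Phi^{-1}(\epsilon)+\min_{j\ne i}\sigma^0_{ij}\big),$$
and the ratio of the right side to $\epsilon\log(1/\epsilon)$ tends to infinity. The excess is therefore positive near the constant.

In the original scale, $K_0\to1$ as $L\to\infty$. By (17), $\min\mathcal L_1\to0$, while the loss of the constant generator stays fixed and positive. $\square$

**Proof for Proposition 2.** By Jung's theorem, we may translate the data so that $|x_i|^2\le D^2/2$. For a standard Gaussian $y$,
$$1/K_0=\mathbb E\exp\Big(-\max_i\big(\langle x_i,y\rangle+\tfrac12|x_i|^2\big)\Big).$$
Jensen's inequality gives the upper bound. Keeping only two points at distance $D$ gives $1/K_0\le2\Phi(-D/2)\le e^{-D^2/8}$. Gaussian concentration for $\max_i\langle x_i,y\rangle$ gives $1/K_0\le e^{-w(X)+D^2/4}$. The last two bounds imply $w(X)\le3\log K_0$. $\square$

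**Proof for Theorem 3.** Write $K_0=K_0(T)$. Approximate $P$ weakly by finitely supported distributions $P_k$ on $T$. Lemma A.1(a,c), applied in $\mathbb R^d$, gives generators with $P_k\le K_0\widehat P_{G_k}$. A locally uniform limit $G^*$ satisfies $P\le K_0\widehat P_{G^*}$.

Write the latent variable as $(z,t)$, where neither $G$ nor $G^*$ depends on $t$. The map that equals $G(z)$ for $t\le0$ and $G^*(z)$ for $t\ge D$ is 1-Lipschitz. Extend it to a generator $\overline G$, and put $G_b(z,t)=\overline G(z,t-b)$. As $b$ decreases from $+\infty$ to $-\infty$, this is a continuous path from $G$ to $G^*$.

Let $\widetilde P$ be optimal for $G$. Then
$$K\widehat P_{G_b}\ge\Phi(b)\,\widetilde P+\frac K{K_0}\,\Phi(-b-D)\,P.$$
The mass of the right side is smallest at $b_*=D^{-1}\log(K/K_0)-D/2$. It is therefore always at least $1-\delta$, where $\delta=\Phi(-b_*)$.

Scale this measure to mass $1-\delta$, and complete it to a probability below $K\widehat P_{G_b}$. The result is a mixture of $\widetilde P$, $P$ and a remainder of weight $\delta$. Convexity of $\mathcal D_f$ gives $\mathcal L_K(G_b)\le\mathcal L_K(G)+M_f\delta$. $\square$
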